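# Proportionality in Multiple Dimensions: An Elementary Existence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the seats of a house be divided proportionally along several dimensions at once, while every combination of attributes receives a number of seats within given bounds? Cembrano, Correa, Díaz, and Verdugo proved that they can, with an error of at most $\alpha_i$ seats in each prescribed total of dimension $i$, provided that the totals and bounds can be met fractionally and the nonnegative integers $\alpha_i$ satisfy $\sum_{i=1}^d 1/(\alpha_i+2)\le 1$. Their proof analyzes the optimality conditions of a linear program and then invokes a discrepancy theorem. We give a short proof that needs no linear programming, no duality, and no external theorem. A least-squares choice produces the multipliers, and a dimension count in the style of Beck and Fiala produces the seats. We also shorten the proof of their axiomatic characterization of the fair share, for real-valued votes that admit a fair share and with homogeneity imposed on proportional slices. We show that the characterization fails if homogeneity is imposed only on equal slices.

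## 1 Introduction

To divide something proportionally is to scale a list of claims until they add up to the amount available. When the claims are votes and the amount is a number of seats, the scaled values must also be rounded, and one arrives at the divisor methods of apportionment. The same recipe makes sense when candidates are classified in several ways, say by district, list, and gender. Each district, list, and gender receives a multiplier, and the votes of each combination are scaled by the three corresponding multipliers and rounded. The question is whether the multipliers can be chosen so that all groups obtain their prescribed numbers of seats.

Balinski and Demange (1989a,b) settled this question in two dimensions. Cembrano, Correa, and Verdugo (2022) showed that in higher dimensions the prescribed totals may be unattainable, but can be approached up to small constants under a feasibility condition. Motivated by the election of the Chilean Constitutional Convention, Cembrano, Correa, Díaz, and Verdugo (2024, Theorem 2) extended this guarantee to allow a lower and an upper bound on every entry. Such bounds can reserve a seat for the most-voted candidate of a district, for example. This existence theorem is the main subject of the present paper.

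**Our contribution.** We prove the theorem under its original hypotheses: the totals and bounds can be met fractionally, and the allowed deviations are nonnegative integers with $\sum_{i=1}^d 1/(\alpha_i+2)\le 1$.

The original proof introduces a linear program with logarithmic costs and one variable for each entry and seat. It describes the optima through four families of dual variables and eight conditions. An exchange argument and a case analysis then show that every rounding of an optimum is proportional, and the rounding itself is imported from Cembrano et al. (2022, Theorem 5).

We work with the multipliers directly. Each choice of multipliers defines a box whose integer points are, by definition, proportional. Over all these boxes, we take the point whose totals have the least squared error. If the error were not zero, raising the multipliers of the groups that lack seats and lowering those of the groups with too many would let us reduce it by changing a single entry. This observation replaces the linear program and its entire analysis. We then round inside the box, using the counting argument of Beck and Fiala (1981) as adapted by Cembrano et al. (2022). The idea of this second step is theirs, and we give it in full as a single extremal choice.

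Cembrano et al. (2024, Theorem 1) also characterize the fractional notion of proportionality, the fair share, by three axioms. Their homogeneity axiom is stated for equal slices of an integer vote tensor, whereas their proof applies it to proportional slices of a real one. We give a shorter proof of the latter version, on the instances that admit a fair share, and a counterexample to the former.

**Further related work.** The linear program mentioned above descends from the network flow formulations of Rote and Zachariasen (2007) and Gaffke and Pukelsheim (2008). Cembrano, Moraga, and Verdugo (2025) prove a more general rounding theorem, which also controls the deviation from the house size. Their application to apportionment again starts from the linear program, and we know of no earlier proof in arbitrary dimension that avoids it.

Our first step has two precursors. Moving multipliers until a tie appears is the basic operation of the two-dimensional tie-and-transfer algorithm of Balinski and Demange (1989a), which then transfers seats along a path; see also Zachariasen (2006). Using a least-squares residual as the direction of such a move is the principle of the primal-dual algorithm of Barnes, Chen, Gopalakrishnan, and Johnson (2002). We combine these ideas into an extremal argument, which needs neither paths nor a termination analysis. On the axiomatic side, the two-dimensional characterization is due to Balinski and Demange (1989b), and we take the idea of duplicating slices from Cembrano et al. (2024, Lemma 1).

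## 2 Preliminaries

We write $\mathbb N=\{0,1,2,\dots\}$. Let $N_1,\dots,N_d$ be disjoint nonempty finite sets with union $N$. An *instance* consists of

- a tensor of votes $\mathcal V\ge 0$ indexed by $\prod_{i=1}^d N_i$, with support $E=\{e:\mathcal V_e>0\}$;
- marginals $m_v\in\mathbb N$ for $v\in N$, which add up to the house size $H$ in each dimension;
- bounds $I_e,U_e\in\mathbb N$ with $I_e\le U_e$ for $e\in E$.

For a tensor $x$ and $v\in N_i$, we write $x(v)=\sum_{e:\,e_i=v}x_e$. The instance is *feasible* if some $x^0\in\mathbb R^E$ satisfies

$$
I_e\le x^0_e\le U_e\ \text{ for every } e\in E,\qquad x^0(v)=m_v\ \text{ for every } v\in N. \tag{1}
$$

This is equivalent to the feasibility of the linear relaxation in Cembrano et al. (2024). Its remaining constraints only express each entry as a sum of $H$ numbers in $[0,1]$, which is possible because (1) implies $0\le x^0_e\le H$.

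Given multipliers $\lambda\in\mathbb R_{>0}^N$, the *scaled votes* are $q_e(\lambda)=\mathcal V_e\prod_{i=1}^d\lambda_{e_i}$. Downward rounding is defined by $[\![q]\!]=\{k\in\mathbb N: k\le q\le k+1\}$. The set $\operatorname{mid}([\![q]\!]\cup\{I_e,U_e\})$ consists of the medians of the triples $(k,I_e,U_e)$ with $k\in[\![q]\!]$, that is, of the rounded values truncated to $[I_e,U_e]$. For $\alpha\in\mathbb N^d$, a tensor $x\in\mathbb N^E$ is an *$\alpha$-approximate $d$-proportional apportionment* if there are multipliers $\lambda$ such that

$$
|x(v)-m_v|\le\alpha_i\qquad\text{for every } i\in\{1,\dots,d\}\text{ and } v\in N_i, \tag{2}
$$

$$
x_e\in\operatorname{mid}\big([\![q_e(\lambda)]\!]\cup\{I_e,U_e\}\big)\qquad\text{for every } e\in E. \tag{3}
$$

We restate (3) geometrically. For $q>0$, the convex hull of $\operatorname{mid}([\![q]\!]\cup\{I_e,U_e\})$ is

$$
J_e(q)=
\begin{cases}
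[q-1,\,q] & \text{if } q\in\{I_e+1,\dots,U_e\},\\[2pt]
\big\{\min\{U_e,\max\{I_e,\lfloor q\rfloor\}\}\big\} & \text{otherwise.}
\end{cases}
$$

Thus (3) says exactly that $x$ is an integer point of the box

$$
B(\lambda)=\prod_{e\in E}J_e\big(q_e(\lambda)\big),
$$

whose *sides* $J_e$ have integer endpoints. As $q$ runs through $(0,\infty)$, the side $J_e(q)$ climbs the staircase

$$
\{I_e\},\quad [I_e,I_e+1],\quad \{I_e+1\},\quad\dots,\quad [U_e-1,U_e],\quad \{U_e\}.
$$

In particular, the following holds from any starting value of $q$.

> **(S)** As $q$ increases to $\infty$, the right endpoint $k$ of the side stays fixed until the side becomes $[k,k+1]$, which happens if and only if $k<U_e$, and then at $q=k+1$. As $q$ decreases to $0$, the left endpoint $k$ stays fixed until the side becomes $[k-1,k]$, which happens if and only if $k>I_e$, and then at $q=k$.

## 3 Theoretical Results

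Section 3.1 contains the proof of the existence theorem. Section 3.2, which is independent of it, treats the axiomatic characterization.

### 3.1 Approximate Proportional Apportionments with Bounds

The following is Theorem 2 of Cembrano et al. (2024).

**Theorem 1.** *Let $(\mathcal V,m,H,I,U)$ be a feasible instance, and let $\alpha\in\mathbb N^d$ satisfy $\sum_{i=1}^d 1/(\alpha_i+2)\le 1$. Then the instance has an $\alpha$-approximate $d$-proportional apportionment.*

We first find multipliers whose box contains a point, possibly fractional, with the exact marginals.

**Lemma 1.** *For every feasible instance, there are multipliers $\lambda$ and a point $x\in B(\lambda)$ with $x(v)=m_v$ for every $v\in N$.*

*Proof.* There are only finitely many distinct boxes $B(\lambda)$, so their union is compact. Let $x$ minimize $\sum_{v\in N}(m_v-x(v))^2$ over this union, fix $\lambda$ with $x\in B(\lambda)$, and set

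$$
r_v=m_v-x(v),\qquad \rho_e=\sum_{i=1}^d r_{e_i}.
$$

Adding $\varepsilon$ to the entry $x_e$ changes the sum of squares by $-2\varepsilon\rho_e+d\varepsilon^2$. Minimality therefore gives:

> $(\ast)$ In every box $B(\lambda')$ containing $x$, the entry $x_e$ is the right endpoint of its side if $\rho_e>0$, and the left endpoint if $\rho_e<0$.

Now replace each $\lambda_v$ by $\lambda_v t^{r_v}$ and let $t$ grow from $1$. This multiplies $q_e$ by $t^{\rho_e}$, so $q_e$ increases to $\infty$ if $\rho_e>0$, decreases to $0$ if $\rho_e<0$, and is constant otherwise.

Suppose that some tuple $e$ has $\rho_e>0$ and $x_e<U_e$, or $\rho_e<0$ and $x_e>I_e$. By $(\ast)$ and (S), there is a first $t$ at which the side of such a tuple becomes $[x_e,x_e+1]$ or $[x_e-1,x_e]$, respectively, and at that moment every entry of $x$ still lies in its side. The resulting box contradicts $(\ast)$.

Hence $x_e=U_e$ whenever $\rho_e>0$, and $x_e=I_e$ whenever $\rho_e<0$. With $x^0$ as in (1), we obtain

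$$
\sum_{v\in N}r_v^2=\sum_{v\in N}r_v\big(x^0(v)-x(v)\big)=\sum_{e\in E}\rho_e\,(x^0_e-x_e)\le 0,
$$

so $r=0$. $\square$

It remains to move to a suitable integer point of the same box.

*Proof of Theorem 1.* Fix $\lambda$ as in Lemma 1. A *rounding* of $x\in B(\lambda)$ is a tensor $z$ with $z_e\in\{\lfloor x_e\rfloor,\lceil x_e\rceil\}$ for every $e\in E$. Say that $v\in N_i$ is *critical* for $x$ if some rounding $z$ of $x$ has $|z(v)-m_v|>\alpha_i$.

Consider the points $x\in B(\lambda)$ that satisfy $x(v)=m_v$ for all of their critical elements $v$. Lemma 1 provides one. Choose such an $x$ for which the set $S=\{e:x_e\notin\mathbb Z\}$ is as small as possible. If $S$ is empty, then $x$ satisfies (3). It also satisfies (2), since it is exact at critical elements and is a rounding of itself. So suppose that $S\neq\emptyset$.

If $v\in N_i$ is critical, then $x(v)=m_v$, and by integrality some rounding changes this sum by at least $\alpha_i+1$. A rounding changes only the entries in $S$, each by less than $1$, so $v$ belongs to at least $\alpha_i+2$ tuples of $S$. Thus $N_i$ has at most $|S|/(\alpha_i+2)$ critical elements, and the homogeneous system

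$$
y(v)=0\quad\text{for every critical } v,\qquad y\in\mathbb R^S, \tag{4}
$$

has at most $\sum_{i=1}^d|S|/(\alpha_i+2)\le|S|$ equations. If it has exactly $|S|$, then all these estimates are tight, so $d\ge2$ and every coordinate of every tuple of $S$ is critical. In that case the equations are dependent, since those from $N_1$ and those from $N_2$ both add up to $\sum_{e\in S}y_e=0$. Either way, (4) has a solution $y\ne0$, which we extend by zero outside $S$.

Let $x'=x+\varepsilon y$, where $\varepsilon>0$ is the least value that makes an entry in $S$ integral. Then $\lfloor x_e\rfloor\le x'_e\le\lceil x_e\rceil$ for every $e$, so $x'\in B(\lambda)$ and every rounding of $x'$ is a rounding of $x$. Hence every $v$ that is critical for $x'$ is critical for $x$, and satisfies $x'(v)=x(v)=m_v$. Since $x'$ has fewer fractional entries, this contradicts the choice of $x$. $\square$

We remark that the proof covers other rounding rules as well. Let $[\![q]\!]=\{k:s(k)\le q\le s(k+1)\}$ for an unbounded sequence $0=s(0)\le s(1)<s(2)<\cdots$. If $s(1)>0$, the only change is that the step $[k-1,k]$ of the staircase occurs at $q=s(k)$. If $s(1)=0$, the rule itself gives a seat to every $e\in E$ with $U_e\ge1$. Replacing $I_e$ by $\max\{I_e,1\}$ for these tuples leaves (3) unchanged, and the proof applies provided that (1) holds with the new bounds.

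### 3.2 The Fair Share: An Axiomatic Approach

In this subsection, votes and marginals are nonnegative reals and there are no bounds. We omit $H$, which is determined by $m$. Let $R(m)$ be the set of real tensors $f$ on $\prod_{i=1}^d N_i$ with $f(v)=m_v$ for every $v\in N$. A *fair share* of $(\mathcal V,m)$ is a tensor $f\in R(m)$ of the form $f_e=q_e(\lambda)$ for some multipliers $\lambda$. We call $(\mathcal V,m)$ *admissible* if it has a fair share.

The fair share is unique. Indeed, if $f$ and $g$ are fair shares with multipliers $\lambda$ and $\mu$, then

$$
\sum_{e\in E}(f_e-g_e)(\log f_e-\log g_e)=\sum_{v\in N}\big(f(v)-g(v)\big)\log\frac{\lambda_v}{\mu_v}=0,
$$

and each term on the left is positive unless $f_e=g_e$.

An *allocation method* $F$ assigns a nonempty set $F(\mathcal V,m)\subseteq R(m)$ to every admissible pair, of every size. As usual, the names of the indices play no role. We let $F^*$ be the method that returns only the fair share, and consider three axioms.

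**(I) Exactness.** If $\delta\mathcal V\in R(m)$ for some $\delta\in\mathbb R$, then $F(\mathcal V,m)=\{\delta\mathcal V\}$.

**(II) Consistency.** Let $f\in F(\mathcal V,m)$, let $E'=\prod_{i=1}^d N_i'$ with $N_i'\subseteq N_i$, and let $m'$ be the marginals of the restriction $f_{E'}$. If $(\mathcal V_{E'},m')$ is admissible, then (a) $f_{E'}\in F(\mathcal V_{E'},m')$, and (b) replacing $f_{E'}$ within $f$ by any member of $F(\mathcal V_{E'},m')$ gives a member of $F(\mathcal V,m)$.

**(III) Homogeneity.** If $v,w\in N_i$ have $m_v=m_w$ and the slices of $\mathcal V$ at $v$ and $w$ are positive multiples of each other, then every $f\in F(\mathcal V,m)$ has equal slices at $v$ and $w$.

**Theorem 2.** *On admissible pairs with real-valued votes, $F^*$ is the only allocation method that satisfies (I), (II), and (III).*

The original proof duplicates one dimension to obtain a scale-invariance lemma, which is then applied $d$ times. Duplicating all dimensions at once makes the lemma unnecessary.

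*Proof.* A multiple of $\mathcal V$ that lies in $R(m)$ is a fair share of the admissible pair $(\mathcal V,m)$, and a restriction of a fair share is a fair share. By uniqueness, $F^*$ satisfies (I) and (II). In the situation of (III), the two slices of the fair share are nonnegative, proportional, and have the same sum, so they are equal.

Conversely, let $F$ satisfy the axioms, let $f\in F(\mathcal V,m)$, and let $f^*$ be the fair share, with multipliers $\lambda$. Replace each $v\in N$ by two copies $(v,0)$ and $(v,1)$, both with marginal $2^{d-1}m_v$, and call these marginals $M$. Define a vote tensor $\mathcal W$ with one block for each $\sigma\in\{0,1\}^d$ by

$$
\mathcal W_{(e_1,\sigma_1),\dots,(e_d,\sigma_d)}=\mathcal V_e\prod_{i=1}^d\lambda_{e_i}^{\sigma_i}.
$$

The block $\sigma=\mathbf 0$ is $\mathcal V$ and the block $\sigma=\mathbf 1$ is $f^*$. The pair $(\mathcal W,M)$ is admissible, because the multipliers $\lambda_v$ on $(v,0)$ and $1$ on $(v,1)$ turn every block into $f^*$.

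The slice of $\mathcal W$ at $(v,1)$ is $\lambda_v$ times the slice at $(v,0)$. By (III), every member of $F(\mathcal W,M)$ therefore consists of $2^d$ equal blocks, each of which must have marginals $m$. Take any member and replace its block $\mathbf 0$ by $f$. By (II)(b) the result is again a member, so its block $\mathbf 1$ is also $f$. Now (II)(a) and (I) give $f\in F(f^*,m)=\{f^*\}$. $\square$

Cembrano et al. (2024) state homogeneity only for equal slices of $\mathcal V$. That form of the axiom does not suffice.

**Proposition 1.** *If (III) is required only when the two slices of $\mathcal V$ are equal, then the axioms are also satisfied by a method that differs from $F^*$ on a $2\times2$ instance with integer data.*

*Proof.* Let $G(\mathcal V,m)$ consist of the maximizer of $\sum_{e\in E}\mathcal V_e\log f_e$ among the tensors $f\in R(m)$ that are positive on $E$ and zero elsewhere. This domain is bounded and contains the fair share. The objective is strictly concave and tends to $-\infty$ when an entry in $E$ tends to $0$, so the maximizer exists and is unique.

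If $\delta\mathcal V\in R(m)$ and $\mathcal V\neq0$, then $\delta>0$, and the inequality $\log t\le t-1$ gives

$$
\sum_{e\in E}\mathcal V_e\log\frac{f_e}{\delta\mathcal V_e}\le\sum_{e\in E}\Big(\frac{f_e}{\delta}-\mathcal V_e\Big)=0
$$

for every $f$ in the domain. This proves (I), the case $\mathcal V=0$ being trivial. A restriction of the maximizer is the unique maximizer for its own marginals, since substituting a better tensor would improve the whole. This proves (II). Swapping two equal slices with equal marginals preserves the problem and hence its maximizer, which is the weak form of (III).

Finally, let $\mathcal V=\begin{pmatrix}4&1\\1&1\end{pmatrix}$ and let all four marginals equal $3$, so that $R(m)$ consists of the matrices $\begin{pmatrix}t&3-t\\3-t&t\end{pmatrix}$. The row multipliers $(1/2,1)$ and column multipliers $(1,2)$ show that the fair share has $t=2$. The method $G$ maximizes $5\log t+2\log(3-t)$ and returns $t=15/7$. $\square$

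## 4 Discussion

The proof of Theorem 1 uses each of its two hypotheses once. Feasibility enters in the last line of Lemma 1, and the condition on $\alpha$ enters when counting the equations in (4). The bounds on the entries need no separate treatment, as they only determine where each staircase begins and ends.

Some discrepancy argument is needed in any proof. For a nonnegative tensor $x$ with integer marginals, taking $I_e=\lfloor x_e\rfloor$ and $U_e=\lceil x_e\rceil$ turns Theorem 1 into the statement that $x$ has a rounding with deviations at most $\alpha$. Lemma 1 is all that must be added to pass from this special case to the general one.

Our proof concerns existence, and we make no claim about running time. For computing an apportionment, the linear programming approach of Cembrano et al. (2022, 2024) remains the appropriate tool.
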